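# THE ORDER OF CONVERGENCE OF EXACT AND INEXACT NEWTON'S METHODS FOR SEMIALGEBRAIC VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

EL ORDEN DE CONVERGENCIA DE LOS MÉTODOS DE NEWTON EXACTO E INEXACTO PARA INCLUSIONES VARIACIONALES SEMIALGEBRAICAS

**Abstract**

We study Newton's method for $0\in f(x)+F(x)$ in $\mathbb R^n$, where $F$ has closed graph and $f$ is locally Lipschitz, with components made of finitely many algebraic pieces of degree at most $D\ge2$. At a hemistable solution which is semistable for every Clarke linearization, we prove local convergence with order at least $1+1/\mu$, where $\mu=D(D-1)^{n-1}-1$. This order is attained for $n=1$ and for $D=2$, and $\mu$ can never be replaced by a number below $\lfloor D/3\rfloor^n$. Under the same assumptions, an inexact method reaches the order $D/(D-1)$ in every dimension. It shifts the linearization point in a generic direction by a sufficiently large multiple of the residual.

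**Keywords:** variational inclusion; semistability; hemistability; semialgebraic function; subanalytic function; Newton's method; order of convergence.

**Resumen**

Estudiamos el método de Newton para $0\in f(x)+F(x)$ en $\mathbb R^n$, con $F$ de grafo cerrado y $f$ localmente Lipschitz y algebraica a trozos, de grado a lo sumo $D\ge2$. En una solución hemiestable, y semiestable para cada linealización de Clarke, el orden local es al menos $1+1/\mu$, con $\mu=D(D-1)^{n-1}-1$. No se puede sustituir $\mu$ por un número menor que $\lfloor D/3\rfloor^n$. Con un desplazamiento genérico y suficientemente grande, proporcional al residuo, un método inexacto alcanza el orden $D/(D-1)$.

**Palabras clave:** inclusión variacional; función semialgebraica; método de Newton; orden de convergencia.

**Mathematics Subject Classification:** 49J53, 65K15, 14P10, 14C17.

## 1 Introduction

Robinson's generalized equations [19] give a common form to nonlinear systems, complementarity problems and optimality conditions. We consider such a variational inclusion,

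$$0\in f(x)+F(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz and subanalytic near a solution $x^*$, and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph. With $\partial^\circ f$ the Clarke Jacobian, Newton's method reads

$$0\in f(x_k)+\Delta f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad \Delta f(x_k)\in\partial^\circ f(x_k).\tag{2}$$

For smooth $f$, Bonnans [3] derived local superlinear convergence from semistability and hemistability, and Izmailov and Solodov [14] treated inexact steps. Cabuzel, Pietrus and Burnet [5, Theorems 3.2, 4.1 and 4.2] state the corresponding results for subanalytic $f$, with order $\min\{2,1+\gamma\}$. Here $\gamma>0$ is the exponent in the estimate of Bolte, Daniilidis and Lewis [2]:

$$\|f(x)-f(x^*)-A(x-x^*)\|\le C\|x-x^*\|^{1+\gamma}\quad\text{for $x$ near $x^*$ and }A\in\partial^\circ f(x).\tag{3}$$

The assumptions of [5] have to be strengthened, since they allow (2) to cycle (Example 2.1). It is enough to require semistability of the linearized inclusions. Under assumptions of this kind, superlinear convergence is known for all semismooth $f$; see Izmailov, Kurennoy and Solodov [13], Cibulka, Dontchev and Kruger [8] and, for equations, Qi and Sun [18]. Other iterations, with different regularity requirements, are due to Gfrerer and Outrata [11] and to Charisopoulos and Davis [6]. The order in [6] is again governed by the exponent in (3).

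These works do not estimate $\gamma$ from the data, and $\gamma$ can be arbitrarily small even for projections onto slices of semidefinite cones [7]. For semialgebraic data, the closest quantitative tools we know are general effective Łojasiewicz inequalities. That of Basu and Mohammad-Nezhad [1] has exponent $(8d)^{2(N+7)}$ for functions of $N$ variables described by polynomials of degree $d$, and it would have to be applied to a description of $\partial^\circ f$. We know of no earlier upper and lower bounds of matching form for the order of (2).

Our purpose is to obtain such bounds. Let the components of $f$ consist of algebraic pieces of degree at most $D$, and assume the stability conditions (H1) and (H2) of Section 2.3. We prove the following.

- The method (2) has order at least $1+1/\mu$ with $\mu=D(D-1)^{n-1}-1<D^n$. The bound depends neither on $F$ nor on the number of pieces.
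- No number below $\lfloor D/3\rfloor^n$ can replace $\mu$. Convergence is quadratic for $D=2$, but already for $D=3$ the order can be exponentially close to 1.
- A suitable shift of the linearization point gives the order $D/(D-1)$ in every dimension, still with one subproblem per step. For any Lipschitz subanalytic $f$, it replaces $\gamma$ by the exponent of approximation of $f$ by its directional derivative, which is at least $\gamma$ and can be exponentially larger.

We do not estimate the multiplicative constants or the radius of convergence, and we do not close the gap between $\lfloor D/3\rfloor^n$ and $\mu$.

Section 2 contains the definitions and the two differentiability estimates behind these results. Section 3 treats the exact method and the lower bounds, and Section 4 the inexact method.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $B_r(x)$ is a closed ball, and $a\cdot b=\sum a_ib_i$, also for complex vectors. The constant $C$ may change from line to line. We write $a\asymp b$ if $a/b$ stays between two positive constants, and $a\sim b$ if $a/b\to1$.

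For a sequence $x_k\to x^*$ put $e_k=\|x_k-x^*\|$. Its order is *at least* $1+\theta$ if $e_{k+1}\le Ce_k^{1+\theta}$ for large $k$, and *exactly* $1+\theta$ if $e_{k+1}\asymp e_k^{1+\theta}$.

### 2.1 Semialgebraic and subanalytic functions

Throughout, $f$ is Lipschitz and subanalytic near $x^*$. Sets and functions described by first order formulas from the restriction of $f$ to a small closed ball are globally subanalytic. We use four properties of this class [20]:

- the boundary of a set has measure zero;
- in a family of subsets of $\mathbb R$, the number of connected components is bounded;
- a function is continuous outside a relatively closed subset of smaller dimension of its domain;
- a bounded function of one variable has a convergent Puiseux expansion at $0^+$.

**Definition 2.1** *The map $f$ has degree at most $D$ if, near $x^*$, it is semialgebraic and the graph of each component lies in a finite union of zero sets of nonzero polynomials of degree at most $D$ in $n+1$ variables.*

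Every semialgebraic map has this property for some $D$. We always take $D\ge2$ and set

$$\mu=D(D-1)^{n-1}-1 .$$

### 2.2 Differentiability results

The Clarke Jacobian $\partial^\circ f(x)$ is the convex hull of the limits of $f'(y)$ as $y\to x$ through points of differentiability. It is locally bounded, has closed graph, and is a singleton at points of strict differentiability. The rows of its elements belong to the sets $\partial^\circ f_i(x)$, which do not change if $y$ is required to avoid a null set [9, Chapter 2].

**Proposition 2.1** [2] *The directional derivatives $f'(x^*;\cdot)$ exist, and (3) holds for some rational $\gamma>0$.*

We also consider the estimate

$$\|f(x)-f(x^*)-f'(x^*;x-x^*)\|\le C\|x-x^*\|^{1+\beta}\quad\text{for $x$ near }x^*.\tag{4}$$

For a unit vector $v$, let $\psi_v(t)=(f(x^*+tv)-f(x^*))/t$. For almost every small $t>0$, the point $x=x^*+tv$ satisfies

$$t^2\psi_v'(t)=A(x-x^*)-f(x)+f(x^*)\tag{5}$$

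with some $A\in\partial^\circ f(x)$. Whenever $f'(x)$ exists, (5) holds with $A=f'(x)$. By integration, (3) implies (4) with $\beta=\gamma$. We first bound $\beta$ independently of the dimension.

**Proposition 2.2** *Suppose that, near $(x^*,f_i(x^*))$, the graph of each component $f_i$ lies in the union of the zero sets of finitely many analytic functions, each vanishing there to order at most $m$. Then (4) holds with $\beta=1/m$. If $f$ has degree at most $D$, then (4) holds with $\beta=1/(D-1)$.*

**Proof:**
Let $g$ be a component. Translate so that $x^*=0$ and $g(0)=0$, and extend $g$ to an $L$-Lipschitz function on $\mathbb R^n$, with $L\geq1$. Let $P_j$ be the given functions which vanish at the origin, and let $H_j$ be the lowest homogeneous part of $P_j$, of degree $m_j$. For the second assertion put $m=D-1$. In both cases, each $j$ satisfies $m_j\le m$ or $P_j=H_j$.

Choose $w\in\mathbb R^n$ with $\|w\|\le1/(2L)$ and $H_j(w,1)\ne0$ for all $j$. Put $g_t(v)=g(tv)/t$, and fix a unit vector $v$ and a small $r>0$. By the contraction principle, for $0<t\le r$ the equation

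$$g_r(v)+\sigma=g_t(v+\sigma w)$$

has a unique solution $\sigma(t)$. It is continuous in $t$, with $\sigma(r)=0$ and $|\sigma(t)|\le4L$.

The point $z(t)=(v+\sigma(t)w,\ g_r(v)+\sigma(t))$ stays in a fixed bounded set, and $tz(t)$ lies on the graph of $g$. Hence $P_j(tz(t))=0$ for some $j$. This gives $|H_j(z(t))|\le Cr$, and even $H_j(z(t))=0$ if $P_j=H_j$.

The polynomial $\sigma\mapsto H_j(v+\sigma w,g_r(v)+\sigma)$ does not depend on $t$. It has degree $m_j$ and leading coefficient $H_j(w,1)$, so $\sigma(t)$ is within $Cr^{1/m}$ of one of its complex roots. Thus the interval $\sigma((0,r])$, which contains 0, is covered by $\sum m_j$ discs of radius $Cr^{1/m}$. It follows that

$$|g_t(v)-g_r(v)|\le\tfrac32|\sigma(t)|\le Cr^{1/m},$$

with $C$ independent of $v,t,r$. Letting $t\to0$ gives (4). $\square$

For (3) we must bound the distance from the origin to the tangent hyperplanes of a hypersurface. The next lemma is a quantitative form of a lemma of Whitney [21]. Its proof uses the blown-up conormal variety, as in Lê and Teissier [17], and bounds the exceptional divisor by the positivity argument of Ein and Lazarsfeld [10]. The facts on intersection numbers are in [16, Chapter 1].

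**Lemma 2.1** *Let $P\in\mathbb C[z_0,\dots,z_n]$ be irreducible of degree at most $D$, with $P(0)=0$. Then, for $z$ near 0 with $P(z)=0$,*

$$|z\cdot\nabla P(z)|\le C\|z\|^{1+1/\mu}\|\nabla P(z)\|.\tag{6}$$

**Proof:**
If $P$ is homogeneous, the left side vanishes by Euler's identity. Assume that it is not. As $\mu$ increases with $D$, we may take $\deg P=D$.

Let $X\subset\mathbb P^{n+1}$ be the projective closure of $\{P=0\}$, and let $X^\circ$ be its dense Zariski open subset of affine points with $z\ne0$ and $\nabla P(z)\ne0$. Let $Y$ be the normalization of the closure of

$$\{(z,[z],[\nabla P(z)]):z\in X^\circ\}\subset X\times\mathbb P^n\times\mathbb P^n .$$

It is a normal projective variety of dimension $n$. Denote its three projections by $\pi,\alpha,\nu$, and the corresponding pullbacks of the hyperplane classes by $H,A,B$. These classes are globally generated, so a product of $n-1$ of them with an effective divisor is a nonnegative integer. Since $\pi$ is birational, $H^n=D$.

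On $Y$, the sections $z_0,\dots,z_n$ of $H$ are proportional to the coordinates $\alpha_0,\dots,\alpha_n$, which have no common zero. Hence $z_i=\epsilon\alpha_i$ for a section $\epsilon$ of $H-A$. Its divisor $E=\sum m_jE_j$, with $E_j$ prime, has support $\pi^{-1}(0)$. The same argument, applied to the partial derivatives of $P$ homogenized to degree $D-1$, shows that $(D-1)H-B$ is effective.

*Step 1: the section $\sigma=\sum\alpha_i\nu_i$ of $A+B$ vanishes on $\pi^{-1}(0)$.* Let $\pi(y)=0$. Take a holomorphic arc through $y$ whose image $z(\tau)$ lies in $X^\circ$ for $\tau\ne0$. Both $[z(\tau)]$ and $[z'(\tau)]$ tend to the class of the first nonzero Taylor coefficient of $z$, and this class is $\alpha(y)$. Since $z'(\tau)\cdot\nabla P(z(\tau))=0$, we get $\sigma(y)=0$ in the limit.

*Step 2: $m_j\le\mu$ for every $j$.* The map $(\pi,\alpha,\nu)$ is finite and $\pi$ is constant on $E_j$, so $A+B$ is ample on $E_j$. Expanding $E_j\cdot(A+B)^{n-1}>0$, we find $k\le n-1$ with $E_j\cdot A^{n-1-k}B^k\ge1$. Therefore

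$$m_j\le E\cdot A^{n-1-k}B^k=HA^{n-1-k}B^k-A^{n-k}B^k.\tag{7}$$

In the first term on the right, replace each factor $A$ by $H$ and each factor $B$ by $(D-1)H$, one at a time. The differences are effective, so the product does not decrease. That term is thus at most $D(D-1)^k$, and by (7) it is positive.

Since $P$ is not homogeneous, a general line through 0 contains a nonzero root of $P$. Hence $\alpha$ is dominant and $A$ is big. By Kodaira's lemma [16, Proposition 2.2.6], $NA-H$ is effective for some $N>0$. Consequently

$$N\,A^{n-k}B^k\ge HA^{n-1-k}B^k>0 .$$

The last term of (7) is then at least 1, which gives $m_j\le D(D-1)^k-1\le\mu$.

*Step 3: conclusion.* Near a point of $\pi^{-1}(0)$, choose $i,l$ with $\alpha_i\nu_l\ne0$. There $z_i$ is an equation of $E$, and $\sigma$ is represented by the regular function $s=z\cdot\nabla P/(z_i\,\partial_lP)$. By Steps 1 and 2, $s^\mu/z_i$ has no pole along any prime divisor. As $Y$ is normal, it is regular, hence locally bounded. So $|z\cdot\nabla P|\le C|z_i|^{1+1/\mu}|\partial_lP|$ near that point.

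Since $\pi$ is proper, finitely many such neighborhoods cover the preimage of a neighborhood of 0. This proves (6) on $X^\circ$. At the other points both sides vanish. $\square$

**Proposition 2.3** *If $f$ has degree at most $D$, then (3) holds with $\gamma=1/\mu$.*

**Proof:**
Let $g$ be a component, with $x^*=0$ and $g(0)=0$. Let $P_j(x,y)$ be the irreducible complex factors of the polynomials of Definition 2.1 which vanish at the origin. The semialgebraic sets $\{x:P_j(x,g(x))=0\}$ cover a neighborhood of 0 and have null boundaries.

A factor independent of $y$ vanishes only on a null set of $x$. For any other factor, the resultant of $P_j$ and $\partial_yP_j$ with respect to $y$ is a nonzero polynomial in $x$. Hence, for almost every $x$ near 0, $g$ is differentiable at $x$ and there is $j$ such that $P_j(\cdot,g(\cdot))$ vanishes near $x$, while $\partial_yP_j\ne0$ at $z=(x,g(x))$.

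At such a point $\nabla P_j(z)=\partial_yP_j(z)\,(-\nabla g(x),1)$. Since $g$ is Lipschitz, (6) gives

$$|g(x)-\nabla g(x)\cdot x|\le C\|x\|^{1+1/\mu}.$$

Taking limits and convex combinations extends this to all $x$ near 0 and all elements of $\partial^\circ g(x)$. We apply it to each row of $A$. $\square$

### 2.3 Semistable and hemistable solutions

The next two notions come from [3], and the nonsmooth form of the second from [5].

**Definition 2.2** *A solution $x^*$ of $0\in\Phi(x)$ is semistable if $\|x-x^*\|\le C\|r\|$ whenever $r\in\Phi(x)$ and $(x,r)$ is near $(x^*,0)$.*

**Definition 2.3** *A solution $x^*$ of (1) is hemistable if, for each $\varepsilon>0$, all $x$ sufficiently near $x^*$ and all $A\in\partial^\circ f(x)$, some $y\in B_\varepsilon(x)$ satisfies $0\in f(x)+A(y-x)+F(y)$.*

**Example 2.1** Let $n=1$ and $f(x)=|x|-x^2$. Let $F(x)=\{|x|-3x^2\}$ for $|x|\le1/4$, and $F(x)=\emptyset$ otherwise. Since $2|x|-4x^2\ge|x|$ on this interval, 0 is a semistable solution of (1).

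For $0<x\le1/4$, the subproblem is $x^2+(1-2x)y+|y|-3y^2=0$. Its left side is positive for $0\le y\le1/4$, and equals $(x-3y)(x+y)$ for $y<0$. The only solution is therefore $y=-x$. The same holds for $x<0$ by symmetry, and $y=0$ is a solution when $x=0$. Thus 0 is hemistable, but the only Newton sequence from a small $x_0\ne0$ is $x_k=(-1)^kx_0$.

Hence [5, Theorem 3.2] does not hold as stated. Its proof uses (3) between consecutive iterates, whereas (3) needs a fixed base point. Following [8, 13], we put the assumption on the linearizations:

- **(H1)** For every $A\in\partial^\circ f(x^*)$, the point $x^*$ is a semistable solution of $0\in f(x^*)+A(x-x^*)+F(x)$.
- **(H2)** The point $x^*$ is a hemistable solution of (1).

For $f$ of class $C^1$, (H1) is the semistability of $x^*$ for (1). For $F\equiv\{0\}$, both conditions hold when all elements of $\partial^\circ f(x^*)$ are invertible. The following consequence of (H1) is standard.

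**Lemma 2.2** *Under (H1) there are $\kappa,\delta>0$ with the following property. If $x,y\in B_\delta(x^*)$, $A\in\partial^\circ f(x)$ and $0\in f(x)+A(y-x)+\omega+F(y)$, then*

$$\|y-x^*\|\le\kappa\big(\|f(x)-f(x^*)-A(x-x^*)\|+\|\omega\|\big).\tag{8}$$

*In particular, $x^*$ is a semistable solution of (1).*

**Proof:**
The inclusion says that $r=f(x^*)-f(x)+A(x-x^*)-\omega$ belongs to $f(x^*)+A(y-x^*)+F(y)$. If (8) failed for all $\kappa,\delta$, there would be such data with $x_j,y_j\to x^*$, $y_j\ne x^*$ and $r_j=o(\|y_j-x^*\|)$. Along a subsequence, $A_j\to A\in\partial^\circ f(x^*)$. Then

$$r_j+(A-A_j)(y_j-x^*)\in f(x^*)+A(y_j-x^*)+F(y_j),$$

and the left side is $o(\|y_j-x^*\|)$, against (H1). For the last assertion, take $y=x$ in (8) and use (3). $\square$

## 3 Convergence analysis of the Newton type method

We begin with the guaranteed order.

**Theorem 3.1** *Let $f$ be Lipschitz near $x^*$ and of degree at most $D$, let $F$ have closed graph, and assume (H1) and (H2). There are $\varepsilon,C>0$ such that, from every $x_0$ sufficiently near $x^*$, the method (2) has a trajectory with $\|x_{k+1}-x_k\|\le\varepsilon$ for all $k$. Every such trajectory converges to $x^*$ and satisfies*

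$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{1+1/\mu},\qquad\mu=D(D-1)^{n-1}-1 .$$

**Proof:**
Take $\varepsilon=\delta/2$, with $\delta$ from Lemma 2.2. By (H2), there is $\delta'\le\delta/2$ such that (2) has a solution in $B_\varepsilon(x_k)$ whenever $e_k\le\delta'$, for every choice of $\Delta f(x_k)$. Any such solution lies in $B_\delta(x^*)$, so (8) and Proposition 2.3 give $e_{k+1}\le Ce_k^{1+1/\mu}$. After reducing $\delta'$, this is at most $e_k/2$, and induction completes the proof. $\square$

**Remark 3.1** Let $\beta=1/(D-1)$. The problem

$$f_i(x)=x_i+|x_i|^{1+\beta},\qquad F\equiv\{0\}\tag{9}$$

has degree at most $D$, since $(f_i-x_i)^{D-1}=\pm x_i^D$. A Newton step replaces $x_i$ by $(\beta+o(1))|x_i|^{1+\beta}$, so the order is exactly $D/(D-1)$. Theorem 3.1 is therefore sharp for $n=1$ and for $D=2$, where $\mu=D-1$.

**Remark 3.2** If each component $g$ of $f$ is convex or concave near $x^*$, then $\mu$ may be replaced by $D-1$ in Theorem 3.1, which is sharp by (9). Indeed, for convex $g$ with $x^*=0$, $g(0)=0$ and $a\in\partial^\circ g(x)$,

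$$0\le a\cdot x-g(x)\le g(2x)-2g(x),$$

and the right side is $O(\|x\|^{D/(D-1)})$ by Proposition 2.2.

Without convexity, the exponential dependence on $n$ cannot be avoided. Our examples use chains of powers, familiar from the study of Łojasiewicz exponents [15]. We turn them into Lipschitz functions by a normalization modelled on Hörmander's estimate of the distance to the zeros of a polynomial [12, Section 11.1].

**Theorem 3.2** *Let $n\ge2$, $p\ge2$ be integers and $M=(p+1)p^{n-1}$. There are a Lipschitz map $f$ of degree at most $3p$ and a map $F$, single-valued and $C^1$ near $x^*=0$, which satisfy (H1) and (H2) and have the following property. From certain points arbitrarily near 0, the trajectory of (2) is unique and has order exactly $1+1/M$.*

*Consequently, for all $n$ and $D$, the number $\mu$ in Theorem 3.1 cannot be replaced by one below $\lfloor D/3\rfloor^n$.*

**Proof:**
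*Step 1: an arc.* For $u=(u',u_n)\in\mathbb R^{n-1}\times\mathbb R$, let

$$Q(u)=\sum_{i=1}^{n-1}(u_{i+1}-u_i^p)^2+u_n^{p+1},\qquad R=\partial_nQ=2(u_n-u_{n-1}^p)+(p+1)u_n^p .$$

In the coordinates $s=u_1$, $w_i=u_{i+1}-u_i^p$, we have $Q=\|w\|^2+u_n^{p+1}$ and $u_n=s^{p^{n-1}}+O(\|w\|)$. The system $\partial_2Q=\dots=\partial_nQ=0$ becomes $2w+(p+1)u_n^p\nabla_wu_n=0$. By the implicit function theorem, it defines an analytic arc $u(s)$ through 0.

On this arc $\|w\|=O(|u_n|^p)$, hence $u_n\sim s^{p^{n-1}}$. The analytic function $q(s)=Q(u(s))$ therefore satisfies

$$q(s)\sim s^M,\qquad \dot q(s)\sim Ms^{M-1},\qquad\nabla Q(u(s))=(\dot q(s),0,\dots,0).$$

*Step 2: a Lipschitz function.* Fix $a>0$ so small that $\partial_nR\ge1$ on $[-a,a]^n$ and $\pm R\ge a$ on the faces $u_n=\pm a$. For $0<t\le1$ and $u$ in this cube, define $h(t,u)$ by

$$h\,(|h|+\Lambda)=Q(u)-t,\qquad\Lambda=t+\sum_{i=1}^n|\partial_iQ(u)|.\tag{10}$$

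The function $h$ is bounded and locally Lipschitz. Almost everywhere,

$$(2|h|+\Lambda)\nabla_uh=\nabla Q-h\nabla_u\Lambda,\qquad(2|h|+\Lambda)\,\partial_th=-1-h .$$

So $\nabla_uh$ and $t\,\partial_th$ are bounded, that is, $h$ is Lipschitz in $(\log t,u)$.

Fix a small $\epsilon>0$. Then $R-\epsilon h$ increases in $u_n$ at rate at least $1/2$ and changes sign on $[-a,a]$. Its zero $u_n=v(t,u')$ is bounded and Lipschitz in $(\log t,u')$. Let $\Pi$ be the projection onto $[-a,a]^{n-1}$. For $x=(t,x')\in\mathbb R\times\mathbb R^{n-1}$, set

$$g(x)=t\,v(t,\Pi(x'/t))\ \text{ if }0<t\le1,\qquad g(x)=0\ \text{ if }t\le0 .$$

The partial derivatives of $g$ are bounded for $t>0$, because a ratio $x_i'/t$ contributes to them only when $|x_i'/t|\le a$. Also $|g|\le a|t|$. Thus $g$ is Lipschitz, and it is clearly semialgebraic.

*Step 3: its degree.* For $t>0$, the point $u=(\Pi(x'/t),g(x)/t)$ satisfies $R(|R|+\epsilon\Lambda)=\epsilon^2(Q-t)$. For each choice of the signs in the absolute values, this reads

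$$S(u)+\epsilon t\,(R(u)+\epsilon)=0,\qquad\deg S\le3p-1 .$$

Substitute $u_n=y/t$ and, for $i<n$, either $u_i=x'_i/t$ or $u_i=\pm a$. After multiplication by $t^{3p-1}$, the left side is a form of degree $3p-1$ plus a nonzero form of degree $3p$ in $(x,y)$. So $g$ has degree at most $3p$.

*Step 4: its linearization error.* For small $t>0$, define $s>0$ by $q(s)=t$, and put $\zeta(t)=t\,(u_1(s),\dots,u_{n-1}(s))$. Put $\zeta(t)=0$ for $t\le0$. Since $q/\dot q\to0$, the map $\zeta$ is $C^1$ near 0, with zero derivative at 0.

At $(t,u(s))$ we have $h=R=0$, so $u_n(s)$ is the value of $v$ there. By (10), $h$ is the product of a locally Lipschitz function and the polynomial $Q-t$, which vanishes at this point. Hence $h$ is strictly differentiable there, with $\partial_th=-1/\Lambda$, $\partial_nh=0$ and $\Lambda=q+\dot q$.

The Lipschitz implicit function $v$ is then strictly differentiable too, with $\partial_tv=-\epsilon/(\Lambda\,\partial_nR)$. So is $g$ at $x=(t,\zeta(t))$, and

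$$g(x)-\nabla g(x)\cdot x=-t^2\partial_tv\sim\frac{\epsilon\,ts}{2M}\sim\frac{\epsilon}{2M}\,t^{1+1/M}.\tag{11}$$

*Step 5: the inclusion.* Let $f=(-\eta g,0,\dots,0)$, with $\eta>0$ so small that $f$ is $\frac14$-Lipschitz. Choose $b>0$ small, so that $\zeta$ is $\frac14$-Lipschitz on $[-b,b]$. Set $F(t,x')=\{(t,x'-\zeta(t))\}$ on $B_b(0)$, and $F=\emptyset$ elsewhere.

For $\|A\|\le\frac14$, the map $y\mapsto Ay+F(y)$ differs from the identity by a $\frac12$-Lipschitz map vanishing at 0. It therefore takes each value $r\in B_{b/2}(0)$ exactly once, at a point of norm at most $2\|r\|$. This gives (H1) and (H2).

From $x=(t,\zeta(t))$ with $t>0$ small, the next iterate is unique. It has the form $y=(t^+,\zeta(t^+))$, where

$$t^+-\eta\nabla g(x)\cdot y=\eta\,\big(g(x)-\nabla g(x)\cdot x\big).$$

Since $|\eta\nabla g(x)\cdot y|\le|t^+|/2$, (11) gives $t^+>0$ and $t^+\asymp t^{1+1/M}$. The iterates stay on the arc, and their order is exactly $1+1/M$.

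For the last assertion, take $p=\lfloor D/3\rfloor$ if $n\ge2$ and $D\ge6$. In the other cases $\lfloor D/3\rfloor^n\le D-1$, and (9) applies. $\square$

The exponential loss occurs as soon as $D=3$, even for equations.

**Theorem 3.3** *Let $m\ge2$, $n=2m+2$ and $M=3\cdot2^{m-1}$. There is a Lipschitz, strongly monotone map $f:\mathbb R^n\to\mathbb R^n$ of degree at most 3, with $f(0)=0$, having the following property. For $F\equiv\{0\}$ and suitable choices of $\Delta f(x_k)\in\partial^\circ f(x_k)$, the method (2) has trajectories which start arbitrarily near 0 and have order exactly $1+1/M$.*

**Proof:**
For $z=(t,w,a_1,\dots,a_m,l_1,\dots,l_{m-1})\in\mathbb R^{n-1}$, let

$$P(z)=w^2+2wt^2+\sum_{i=1}^{m-1}l_i(ta_{i+1}-a_i^2)+a_m^3 .$$

Let $\Lambda_j$ be the sum of the absolute values of the partial derivatives of $P$ of order $j$. Define $g(z)$ by

$$g\,(\Lambda_1+|g|\Lambda_2+g^2)=P .$$

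Then $g$ has degree at most 3. It is locally Lipschitz on $\{P\ne0\}$, and almost everywhere on this set

$$(\Lambda_1+2|g|\Lambda_2+3g^2)\nabla g=\nabla P-g\nabla\Lambda_1-g|g|\nabla\Lambda_2 .$$

As $\|\nabla P\|\le\Lambda_1$, $\|\nabla\Lambda_1\|\le C\Lambda_2$ and $\|\nabla\Lambda_2\|\le C$, the gradient of $g$ is bounded. Since $|g|^3\le|P|$, the function $g$ is continuous and vanishes on $\{P=0\}$. Hence it is Lipschitz. Where $P=0$ and $\nabla P\ne0$, it is strictly differentiable with $\nabla g=\nabla P/\Lambda_1$, as in Step 4 above.

For small $s>0$, define the point $z(t)$ by

$$t=s^M,\qquad w=-t^2,\qquad a_i=t\,s^{2^{i-1}},\qquad l_i=-2^{-i}M\,t\,s^{M-2^i}.$$

Substitution gives $P=0$, $\partial_{a_1}P=Mt^3/s$ and $\partial_tP=O(t^3)$, while all other first derivatives vanish. By Euler's identity, $z\cdot\nabla P=3P-w^2=-t^4$. Therefore

$$\|z(t)\|\sim t,\qquad|z(t)\cdot\nabla g(z(t))|\sim t^{1+1/M}/M .$$

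Let $\Theta:\mathbb R^2\to\mathbb R^n$ be continuous, positively homogeneous and piecewise linear. We choose it so that, for each of the $2n$ signed coordinate vectors $c$, there is an open sector on which $\Theta(\sigma,b)=\sigma c$. Such a map is obtained by interpolating linearly between separated sectors. Set

$$f(z,b)=(z,b)+\eta\,\Theta(g(z),b).$$

For small $\eta>0$ this map is strongly monotone. Each piece of a component is a linear function plus a multiple of $g$, so $f$ has degree at most 3.

Let $x=(z(t),0)$ and $\nu=(\nabla g(z(t)),0)$. Then $f(x)=x$. The map $(z,b)\mapsto(g(z),b)$ vanishes at $x$ and has a surjective strict derivative there, so the preimage of each sector is an open set accumulating at $x$. Taking limits of Jacobians in these sets, and then convex combinations, we obtain

$$I+\eta\,c\,\nu^T\in\partial^\circ f(x)\qquad\text{whenever }\textstyle\sum|c_i|\le1 .$$

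Put $y=(z(\theta t^{1+1/M}),0)$. If the constant $\theta>0$ is small enough, then for all small $t$ we have $|\nu\cdot(x-y)|\ge t^{1+1/M}/(2M)$, and the vector $c=y/(\eta\,\nu\cdot(x-y))$ satisfies $\sum|c_i|\le1$. With this choice,

$$f(x)+(I+\eta\,c\,\nu^T)(y-x)=0 .$$

So $y$ is a Newton iterate of $x$. Repeating the construction gives $t_{k+1}=\theta t_k^{1+1/M}$. $\square$

## 4 Convergence analysis of the inexact Newton type method

As in [5, 14], we now allow a perturbation $\omega_k\in\mathbb R^n$:

$$0\in f(x_k)+\Delta f(x_k)(x_{k+1}-x_k)+\omega_k+F(x_{k+1}).\tag{12}$$

**Theorem 4.1** *Let $f$ be Lipschitz near $x^*$ and of degree at most $D$, and assume (H1). Let $(x_k)$ satisfy (12) and converge to $x^*$, with $\|\omega_k\|=O(\|x_{k+1}-x_k\|^{1+\theta}+\|x_k-x^*\|^{1+\theta})$ for some $\theta>0$. Then its order is at least $1+\min\{\theta,1/\mu\}$.*

**Proof:**
By (8) and Proposition 2.3, $e_{k+1}\le C(e_k^{1+1/\mu}+e_k^{1+\theta}+e_{k+1}^{1+\theta})$ for large $k$. The last term is eventually absorbed by the left side. $\square$

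A well chosen perturbation can also raise the order. Consider the residual

$$\rho(x)=\operatorname{dist}\big((x,-f(x)),\operatorname{graph}F\big).$$

Under (H1), there are $c_1,c_2>0$ such that

$$c_1\|x-x^*\|\le\rho(x)\le c_2\|x-x^*\|\quad\text{near }x^*.\tag{13}$$

The upper bound holds because $(x^*,-f(x^*))\in\operatorname{graph}F$. For the lower bound, let $(u,v)$ be a nearest point of the graph. Then $\|u-x\|\le\rho(x)$ and $\|f(u)+v\|\le C\rho(x)$, so the semistability in Lemma 2.2 gives $\|u-x^*\|\le C\rho(x)$. Any other continuous function satisfying (13) can be used below, such as $\|f(x)\|$ when $F\equiv\{0\}$.

Given vectors $\xi_k$, we linearize at a shifted point:

$$y_k=x_k+\rho(x_k)\,\xi_k,\qquad0\in f(y_k)+\Delta f(y_k)(x_{k+1}-y_k)+F(x_{k+1}).\tag{14}$$

This is (12), with $\omega_k$ the difference at $x_{k+1}$ between the linearizations at $y_k$ and at $x_k$. Taking derivatives at nearby generic points is an idea familiar from gradient sampling [4].

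**Theorem 4.2** *Let $f$ be Lipschitz and subanalytic near $x^*$ and satisfy (4) with exponent $\beta>0$. Assume (H1) and (H2). There is $\varepsilon>0$ with the following property. Given $\lambda>0$, for all $x_0$ sufficiently near $x^*$ and all shifts with $\|\xi_k\|\le\lambda$, the method (14) has a trajectory with $\|x_{k+1}-y_k\|\le\varepsilon$, and every such trajectory converges superlinearly to $x^*$. Moreover:*

*(i) For almost every unit vector $w$ there is $\lambda_0$ such that, if $\xi_k=\lambda w$ with $\lambda\ge\lambda_0$, the order is at least $1+\beta$.*

*(ii) If each $\xi_k$ is uniform in the unit ball and independent of the past, and the iterates are chosen measurably, then*

$$\mathbb E[e_{k+1}\mid x_0,\dots,x_k]\le Ce_k^{1+\beta}.$$

*Almost surely, the order is then at least $1+\theta$ for every $\theta<\beta$.*

*If $f$ has degree at most $D$, these conclusions hold with $1+\beta=D/(D-1)$.*

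**Proof:**
Take $\varepsilon=\delta/2$. By (13), $\|y_k-x^*\|\le(1+\lambda c_2)e_k$. So for small $e_k$, (H2) provides an admissible $x_{k+1}$. By (8), every admissible $x_{k+1}$ satisfies

$$e_{k+1}\le\kappa\,d(y_k),\qquad d(y)=\max_{A\in\partial^\circ f(y)}\|f(y)-f(x^*)-A(y-x^*)\|.\tag{15}$$

By (3), $e_{k+1}\le Ce_k^{1+\gamma}\le e_k/2$ near $x^*$. This proves existence and superlinear convergence.

From now on let $x^*=0$. By (4), there are $C_1,r_0>0$ such that, for all unit vectors $v$,

$$\|\psi_v(t)-\psi_v(0^+)\|\le C_1t^\beta\qquad(0<t\le r_0).\tag{16}$$

(i) By (16), the Puiseux expansion of $\psi_v(t)-\psi_v(0^+)$ has no exponent below $\beta$, and the coefficient of $t^\beta$ has norm at most $C_1$. Hence, on some interval $(0,\tau(v))$, the derivative $\psi_v'$ exists and

$$\|t\psi_v'(t)\|\le(\beta C_1+1)\,t^\beta .$$

Take the largest such $\tau(v)\le r_0$. The function $\tau$ is positive and globally subanalytic, so it is continuous at almost every point $w$ of the sphere.

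For such a $w$, there are an open cone $K\ni w$ and $\tau_0>0$ with $\tau(v)\ge\tau_0$ for all unit vectors $v\in K$. By (5),

$$\|f(y)-f(0)-f'(y)y\|\le C\|y\|^{1+\beta}$$

at the points of differentiability in the open set $\{y\in K:\|y\|<\tau_0\}$. Taking limits and convex combinations gives $d(y)\le C\|y\|^{1+\beta}$ throughout this set.

If $x_k\ne0$, then $y_k$ is a positive multiple of $w+x_k/(\lambda\rho(x_k))$, which is within $1/(\lambda c_1)$ of $w$. Thus $y_k\in K$ when $\lambda$ is large, and (15) gives $e_{k+1}\le Ce_k^{1+\beta}$ for large $k$. If $x_k=0$, then $x_{k+1}=0$ by (15).

(ii) For each component of $\psi_v$, the subsets of $(0,r_0)$ where its derivative is positive or negative consist of a number of intervals that is bounded independently of $v$. Together with (16), this gives $\int_0^r\|\psi_v'(t)\|\,dt\le Cr^\beta$.

Almost everywhere, $f$ is $C^1$ in a neighborhood, and there $d(tv)=t^2\|\psi_v'(t)\|$ by (5). In polar coordinates,

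$$\int_{B_r(0)}d(y)\,dy=\int_{S^{n-1}}\int_0^rt^{n+1}\|\psi_v'(t)\|\,dt\,dv\le Cr^{n+1+\beta}.$$

Given the past, and if $x_k\neq0$, the point $y_k$ is uniform in a ball of radius at least $c_1e_k$ contained in $B_{(1+c_2)e_k}(0)$. The bound on the conditional expectation now follows from (15).

By Markov's inequality, the event $e_{k+1}>k^2e_k^{1+\beta}$ has probability at most $C/k^2$. By the Borel–Cantelli lemma, it occurs only finitely often, almost surely. Finally $e_k\le2^{-k}e_0$, so $k^2e_k^{\beta-\theta}\to0$ for every $\theta<\beta$.

The last assertion of the theorem is Proposition 2.2. $\square$

**Remark 4.1** The order $D/(D-1)$ in (i) is sharp for all $n$ and $D$. Indeed, for problem (9) and large $\lambda$ we have $e_{k+1}\asymp\|y_k\|^{D/(D-1)}\asymp e_k^{D/(D-1)}$. For the equations of Theorem 3.3, the shifted method of (i) has order at least $3/2$ in every dimension, whereas the exact method has trajectories of order $1+\frac43\,2^{-n/2}$.
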